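# Water-Pouring Can Miss the Capacity of the Gaussian Primitive Diamond Channel with Unequal Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source connected to two relays by filtered Gaussian channels, with rate-limited fronthaul links from the relays to the destination. Generalized water-pouring codes each frequency separately and optimizes the allocation of power and fronthaul. We prove that with unequal filters it can fall short of capacity, even if every frequency uses a capacity-achieving code for its flat channel. Under a total fronthaul constraint, this happens for every pair of continuous positive gain functions that cross inside the water-filling band, on an interval of fronthaul rates just above the decode and forward rate. We also study a two-band channel in which one link is unlimited and the rate of the other tends to zero. There we determine, up to absolute constants, the gap to the cut-set bound under separate coding and under joint coding. The ratio of the two gaps is unbounded. The case of identical filters remains open.

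## I. Introduction

In the uplink of a cloud radio access network, several radio heads observe one transmission through different filters and report to a central processor over digital links. With two radio heads this is the filtered primitive diamond channel. Katz, Peleg and Shamai [1] treated identical filters. They split the band into narrow flat channels and found the best allocation of power, fronthaul and time to compress and forward (CF) and decode and forward (DF). The capacity of the flat channel is unknown, and CF-DF time sharing is still the benchmark for its upper bounds [2], [3].

Any better flat code improves this construction. We ask whether such improvements can lead all the way to capacity, and show that for unequal filters they need not. We compare against water-pouring over the true flat capacities, so no future flat code can close the gap.

Parallel Gaussian point-to-point, multiple access and private-message broadcast channels can be coded separately, whereas parallel interference channels in general cannot [4]. A parallel relay channel can gain by receiving on one subchannel and forwarding on another [5]. Our benchmark already includes that gain, because fronthaul moves freely between frequencies. Our mechanism is closest to the common message on a product of oppositely degraded broadcast channels [6], [7]. The diamond channel has no common message, and the main task is to prove that optimal flat codes leave room for one.

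Section II collects known rates and bounds. Section III gives two properties of flat channels. Section IV proves Theorem 1 on crossing filters. Section V proves Theorem 2 on the size of the loss in a two-band example, and Section VI lists open questions.

### A. System model

Rates are in nats per real channel use. The band is normalized to $[0,1]$. We write $g_l(f)=|H_l(f)|^2$, $\mathbf g=(g_1,g_2)$ and $g=\max(g_1,g_2)$. In the frequency domain, a block of length $n$ is
$$Y_{l,j}=\sqrt{g_l\big((j-\tfrac12)/n\big)}\,X_j+Z_{l,j},\qquad l=1,2,\quad j=1,\dots,n,$$
with independent standard normal noises. The message is uniform and $E|X|^2\le nP$.

Relay $l$ maps its whole block to an index $M_l$ with at most $e^{nC_l}$ values. The destination decodes from $(M_1,M_2)$ with vanishing average error probability. We denote by $R^*(P,C)$ the capacity under the total constraint $C_1+C_2\le C$.

## II. Preliminaries

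### A. Generalized water-pouring

Let $F(\mathbf a;S,C)$ be the capacity of the flat channel with gains $\mathbf a=(a_1,a_2)$, power $S$ and total fronthaul $C$. It is concave in $(S,C)$, nondecreasing in every argument, and depends on $\mathbf a$ and $S$ only through $S\mathbf a$. Also
$$F\le\min\{C,\tfrac12\ln(1+(a_1+a_2)S)\}.\tag{1}$$
The best rate of separate coding is
$$R_{WP}(P,C)=\sup\int_0^1F(\mathbf g(f);S(f),C(f))\,df,\tag{2}$$
over allocations with $\int S\le P$ and $\int C(f)\,df\le C$. It is concave and nondecreasing, and it dominates every CF-DF allocation of [1].

Suppose the gains are continuous and positive. On a short interval, let $\bar{\mathbf a}$ be the pair of maximal gains, and let $\bar S,\bar C$ be the mean allocations. The mean of the integrand in (2) is at most $F(\bar{\mathbf a};\bar S,\bar C)$. A code for $\bar{\mathbf a}$ can be run on the interval if the relays add noise and the power is multiplied by a factor that tends to 1 as the interval shrinks. Thus finitely many flat codes approach the rate of any allocation, and $R_{WP}\le R^*$.

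### B. Decode and forward

Let the water level $\nu_0$ solve $\int(\nu_0-1/g)^+=P$. Decoding each frequency at its stronger relay gives
$$R_{DF}(P)=\tfrac12\int\ln^+(\nu_0g),\qquad R_{DF}'(P)=\frac1{2\nu_0}.$$
For $C\le R_{DF}(P)$ we therefore have $R_{WP}=R^*=C$.

### C. Upper bounds

We use the following form of an argument of Liu and Özgür [8]. A proof is included in Appendix A.

Let $0<t<1$ and $V=\sqrt t\,X+Z'$, with $Z'$ standard normal and independent of $X$. Let $M$ be finite-valued, with any joint law with $(X,V)$. Let $Y=X+Z$, with $Z$ standard normal and independent of $(X,V,M)$. Then
$$I(M;V)\le I(M;Y)+\frac{I(M;V|X)}{1-t}.\tag{3}$$

Every diamond code satisfies
$$H(M_1|X)+H(M_2|X)\le nC-I(X;M_1,M_2).\tag{4}$$
For a flat channel with larger gain $a$, let $Y$ be a fresh observation with gain $a/t$. By (3), $H(M_l|Y)\le H(M_l|X)/(1-t)$. With (4) and Fano's inequality this gives
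$$F\le\tfrac12\ln(1+aS/t)+(C-F)/(1-t).$$
Integration yields $R_{WP}\le R_{DF}(P/t)+(C-R_{WP})/(1-t)$. If $R_{WP}=C$, letting $t\uparrow1$ forces $C\le R_{DF}(P)$. Hence
$$R_{WP}(P,C)<C\quad\text{for }C>R_{DF}(P).\tag{5}$$

## III. Flat frequency response analysis

### A. Unused capacity at the stronger relay

For an input with $E|X|^2=nS$ and an observation $Y=X+Z$, define the *deficit*
$$D=\tfrac n2\ln(1+S)-I(X;Y).$$
It is the part of the capacity of this link that the code leaves unused. The next lemma shows that a weaker relay can be very efficient only if the deficit is positive.

**Lemma 1:** Let $X$ have finite support and let $0<\eta<1$. Let $M$ be a finite-valued function of $V=\sqrt{1-\eta}\,X+Z'$, where $X,Z,Z'$ are independent and the noises are standard normal. Put $\delta=H(M|X)$. Then
$$\sqrt{H(M|Y)}\le\sqrt{2\delta}+\sqrt{D/\eta},\tag{6}$$
$$H(M|Y)\le\frac{2\delta}u+\frac{4uD}\eta\qquad(0<u\le\tfrac12).\tag{7}$$

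**Proof:** See Appendix A. ∎

Consider a flat code of power $S$ and total fronthaul $C$. Let the stronger gain be $a$, and let the weaker gain be positive and at most $(1-\eta)a$. Write $n\rho=I(X;M_1,M_2)$. If $Y$ is the stronger observation and $M$ is the index of the weaker relay, then
$$n\rho\le I(X;Y,M)=\tfrac n2\ln(1+aS)-D+H(M|Y)-\delta.$$
For $K>1$, (6) gives $H(M|Y)\le(K+1)\delta+\frac{K+1}{K-1}D/\eta$. By (4), $\delta\le n(C-\rho)$. Therefore
$$\rho-K(C-\rho)\le\tfrac12\ln(1+aS)+\frac{K+1}{K-1}\cdot\frac D{n\eta}.\tag{8}$$

### B. Binning

To use (8) we need flat codes that gain over DF with little extra fronthaul. We obtain them from binning, which was proposed in the outlook of [1].

**Lemma 2:** For every $x>0$ and $K>0$ there is a $C^\circ$ such that $F=F((1,1);x,C^\circ)$ satisfies
$$F-K(C^\circ-F)>\tfrac12\ln(1+x).$$

**Proof:** See Appendix B. ∎

## IV. Frequency-selective case analysis

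### A. A common index across two bands

A relay with a positive deficit can recognize which of exponentially many rotations was applied to the codebook. The other relay needs the rotation too. It can learn it from a second band, in which it is the stronger one.

**Lemma 3:** Consider two flat bands $b=1,2$ of equal width, where relay $b$ is the stronger in band $b$. Suppose band $b$ has a length-$n$ code with power $S_b$, total fronthaul $\bar C_b$, $I(X;M_1,M_2)=n\rho_b$, and deficit $D_b$ at relay $b$. Let $0<d<\min_bD_b/n$. Then, per pair of uses, every rate below $\rho_1+\rho_2+d$ is achievable with fronthaul $\bar C_1+\bar C_2+d$ and any band powers above $S_1,S_2$.

**Proof:** In each band concatenate $m$ blocks of the given code. Choose their messages by a random outer code with i.i.d. uniform letters and rate below $\rho_b$. Put $\kappa=nm$.

For each of $\lfloor e^{\kappa d}\rfloor$ values of an extra message $i$, draw independent Haar orthogonal matrices $O_{1,i},O_{2,i}$ of size $\kappa$. The source multiplies its band-$b$ word by $O_{b,i}$. A relay that knows $i$ undoes both rotations, which preserves the noise law, and runs the given relay maps. Relay 1 also forwards $i$. It remains to show that relay $b$ can decode $i$ from band $b$.

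Normalize that gain to 1 and omit $b$. Let $p$ and $h$ be the density and the differential entropy of one received block before rotation. Then $h=\frac n2\ln(2\pi e(1+S))-D$. The set
$$\mathcal T=\{y:\ln p^{\otimes m}(y)\ge-mh-\kappa\epsilon\}$$
has volume at most $e^{mh+\kappa\epsilon}$. The relay looks for a unique $i$ with $O_i^{-1}Y\in\mathcal T$. By the law of large numbers, with probability tending to 1 the true index passes and $|Y|\ge r_0=\sqrt{\kappa(1+S-\epsilon)}$.

For a false index, $O_i^{-1}Y$ is uniform on the sphere of radius $|Y|$. Let $\varphi$ be the standard normal density. By the divergence theorem, the density of $|x+Z|$ at $r$ is
$$\int_{|y|\le r}\operatorname{div}\big(\varphi(y-x)\,y/r\big)\,dy\le\kappa/r+\sqrt\kappa .$$
So the probability that $|Y|\ge r_0$ and a given false index passes is at most
$$\Big(\frac\kappa{r_0}+\sqrt\kappa\Big)\frac{\operatorname{Vol}\mathcal T}{\operatorname{Area}\{|y|=r_0\}}\le e^{-\kappa(D/n-O(\epsilon))+o(\kappa)}.$$
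A union bound suffices for small $\epsilon$. Finally, replace the vanishing fraction of words with energy above $\kappa(S+\epsilon)$ by zero, and fix a good realization of the random choices. ∎

### B. Crossing filters

**Theorem 1:** Let $g_1,g_2$ be continuous and positive, and let $P>0$. Suppose there is an $f_0$ with $\nu_0g(f_0)>1$ such that $g_1-g_2$ takes both signs in every neighborhood of $f_0$. Then there is a $C^*>R_{DF}(P)$ such that
$$R^*(P,C)>R_{WP}(P,C)\qquad\text{for all }R_{DF}(P)<C<C^*.$$
If in addition $g_2(f)=g_1(1-f)$, a rate above $R_{WP}(P,C)$ is achievable with equal links $C_1=C_2=C/2$.

For example, the theorem covers $g_{1,2}(f)=1\pm\epsilon(2f-1)$ for every $0<\epsilon<\min(P,1)$. Thus separate coding fails, with equal links, for filters arbitrarily close to the identical flat ones.

**Proof:** *Step 1: a gain near the crossing.* Continuity gives $g_1(f_0)=g_2(f_0)$. Let $K>0$, and let $\nu$ satisfy $\nu g(f_0)>1$. Apply Lemma 2 with $x=\nu g(f_0)-1$. Since $F$ is monotone in the gains and continuous in positive power, there are $\beta>0$ and a neighborhood $\mathcal N$ of $f_0$ on which the allocation $S(f)=\nu-1/g(f)$, $C(f)=C^\circ$ satisfies
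$$F-K(C^\circ-F)\ge\tfrac12\ln(\nu g(f))+\beta.\tag{9}$$

*Step 2: Lagrange multipliers.* Let $C>R_{DF}(P)$, and let $(\lambda,\mu)\ge0$ be a supergradient of $R_{WP}$ at $(P,C)$. Comparison with $(P,0)$ and (5) give $\mu\le R_{WP}/C<1$. Comparison with DF at very large power then gives $\lambda>0$. Put
$$\nu=\frac{1-\mu}{2\lambda},\qquad K=\frac\mu{1-\mu},\qquad L(f)=F-\frac{S(f)}{2\nu}-K(C(f)-F).$$
The supergradient inequality says that every allocation with finite totals satisfies
$$\int L\le L^*:=R_{WP}(P,C)-\frac P{2\nu}-K\big(C-R_{WP}(P,C)\big).\tag{10}$$
In particular $L^*\le C-P/(2\nu)$. We claim that
$$K>1\quad\text{and}\quad\nu g(f_0)>1\tag{11}$$
when $C$ is close enough to $R_{DF}(P)$.

First take the DF allocation and modify it as in Step 1, with parameters $(\nu_0,1)$. Let $\beta_0,\mathcal N_0$ be the resulting constant and neighborhood. If $K\le1$, this allocation has
$$\int L\ge R_{DF}(P)+\beta_0|\mathcal N_0|-P/(2\nu).$$
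This contradicts (10) when $C<R_{DF}(P)+\beta_0|\mathcal N_0|$.

Next apply (10) to DF with power $P'<P$. It gives
$$\frac1{2\nu}\le\frac{C-R_{DF}(P')}{P-P'}.$$
Letting $C\downarrow R_{DF}(P)$ and then $P'\uparrow P$ shows that $\liminf\nu\ge\nu_0$. This proves (11). From now on fix such a $C$.

*Step 3: nearly optimal separate codes have deficits.* Take $\beta,\mathcal N$ from Step 1 for the present $(\nu,K)$. Choose interior points $f_1,f_2$ of $\mathcal N$ and $\eta>0$ such that
$$g_{3-b}(f_b)<(1-\eta)g_b(f_b),\qquad b=1,2.$$
Let $I_b\subset\mathcal N$ be disjoint intervals of small length $\ell$ around $f_b$. Take a feasible allocation with rate at least $R_{WP}-\ell^2$. It has $\int L\ge L^*-(1+K)\ell^2$.

Define the continuous function $j(a)=\max_{S\ge0}[\frac12\ln(1+aS)-S/(2\nu)]$. The allocation in (9) has $L\ge j(g)+\beta$. Substituting it on $I_b$ cannot violate (10), so our nearly optimal allocation satisfies
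$$\frac1\ell\int_{I_b}L\ge\frac1\ell\int_{I_b}j(g)+\beta-(1+K)\ell .$$
Let $R_b,\bar S_b,\bar C_b$ be its mean rate, power and fronthaul on $I_b$. Let $\bar{\mathbf a}_b$ be the pair of maximal gains there, with larger entry $\bar a_b$. For small $\ell$,
$$R_b-\frac{\bar S_b}{2\nu}-K(\bar C_b-R_b)\ge j(\bar a_b)+\frac\beta2.\tag{12}$$
By (1) and (12), $\bar S_b$ is bounded independently of $\ell$.

By Section II-A, the flat channel $\bar{\mathbf a}_b$ has codes with power at most $\bar S_b$, fronthaul $\bar C_b$ and $\rho_b\ge R_b-o(1)$ as $n\to\infty$. By (12) and the definition of $j$,
$$\rho_b-K(\bar C_b-\rho_b)\ge\tfrac12\ln(1+\bar a_b\bar S_b)+\beta/2-o(1).$$
For small $\ell$ the gain ratio in $\bar{\mathbf a}_b$ is at most $1-\eta$. Hence (8) yields
$$\frac{D_b}n\ge2d-o(1),\qquad d=\frac{\beta\eta(K-1)}{4(K+1)}.$$
The constant $d>0$ does not depend on $\ell$.

*Step 4: joint coding.* Apply Lemma 3 on $I_1\cup I_2$, and code the other frequencies separately as in Section II-A. We approach the rate $R_{WP}-\ell^2+\ell d$ with fronthaul $C+\ell d$ and power $P+o(\ell)$.

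Now use only a fraction $C/(C+\ell d)$ of the dimensions of every subband. For small $\ell$ both original constraints hold, and the rate is
$$R_{WP}+\ell d\,(1-R_{WP}/C)+O(\ell^2).$$
By (5), this exceeds $R_{WP}$.

If $g_2(f)=g_1(1-f)$, run this scheme on every second frequency bin. On the remaining bins run its mirror image, with the relays exchanged. Each link then carries $C/2$. ∎

## V. Size of the loss in a two-band channel

Take two flat bands of equal width, and count power and rates per pair of uses. Band $a$ has gains $(1,1-\eta)$ and band $b$ has gains $(0,G)$. The bands share the power $P$. The link of relay 1 is unlimited, meaning that the destination sees its observation $Y$. Relay 2 has a link of rate $C$.

Let $R^*(C)$ be the capacity. Let $R_{WP}(C)$ be the best sum of the two flat capacities over all splits of $P$ and $C$. Both are concave, and both equal $R_0=\frac12\ln(1+P)$ at $C=0$. For small $C$ the cut-set bound is $R_0+C$. The fractions of the link rate that are lost relative to this bound are
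$$\Lambda^*=\lim_{C\downarrow0}\frac{R_0+C-R^*(C)}C,\qquad\Lambda_{WP}=\lim_{C\downarrow0}\frac{R_0+C-R_{WP}(C)}C.$$

**Theorem 2:** There is an absolute constant $c$ with the following property. For all $P,G>0$ and $0<\eta\le\frac12$, with $w=\min\{1,1/(G(1+P))\}$,
$$\tfrac19\min\{w,\sqrt\eta\}\le\Lambda_{WP}\le c\min\{w,\sqrt\eta\},$$
$$\tfrac19\min\{w,\sqrt{w\eta}\}\le\Lambda^*\le c\min\{w,\sqrt{w\eta}\}.$$

**Proof:** See Appendix C. ∎

For $w=\sqrt\eta$, separate coding loses a fraction of order $\eta^{1/2}$ and joint coding loses a fraction of order $\eta^{3/4}$. The ratio has order $\eta^{-1/4}$, the largest possible in this family, and is unbounded as $\eta\to0$.

In the joint scheme, band $b$ carries no new data. It carries only parity that lets relay 2 decode a bin sent in band $a$. For band $a$ alone, the upper bounds of [2], [3] give a lost fraction of order $\eta$. They therefore cannot establish this separation, which needs Lemma 1.

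## VI. Conclusions and outlook

For the crossing filters of Theorem 1, with fronthaul slightly above the DF rate, no choice of flat codes makes generalized water-pouring optimal. Good flat codes leave capacity unused at the stronger relay. Two bands with opposite ordering can turn it into rate.

These results are structural. We have not estimated the interval or the gain in Theorem 1, and both may be small. The unbounded factor in Theorem 2 concerns the gap to the cut-set bound, not the total rate.

Our method needs unequal filters, since with equal gains both relays can recognize the rotation within a single band. Whether $R^*=R_{WP}$ for identical filters, the setting of [1], is open.

## Appendix A: Proofs of (3) and Lemma 1

### Proof of (3)

Borell's reverse hypercontractive inequality [9] states that for $\psi\ge0$ and independent standard normal vectors $Z,Z''$,
$$E_Z\ln E_{Z''}\psi(\sqrt t\,Z+\sqrt{1-t}\,Z'')\ge\frac1{1-t}\ln E\,\psi(Z)^{1-t}.$$
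Put $\pi_m(v)=\Pr(M=m|V=v)/\Pr(M=m)$ and $q_m(y)=E\,\pi_m(\sqrt t\,y+\sqrt{1-t}\,Z'')$. Since $\sum_m\Pr(M=m)q_m(y)=1$, we have $I(M;Y)\ge E\ln q_M(Y)$.

Condition on $(X,M)=(x,m)$. Apply Borell's inequality to $\pi_m(\sqrt t\,x+\cdot)$, and then the variational formula for relative entropy. This gives
$$E\ln q_m(x+Z)\ge E[\ln\pi_m(V)|x,m]-\frac{\mathrm{KL}(P_{V|x,m}\|P_{V|x})}{1-t}.$$
Averaging proves (3). ∎

### Proof of Lemma 1

We use the I-MMSE identity [10]: for a random vector $\xi$ with finite second moment,
$$\frac d{ds}I(\xi;\sqrt s\,\xi+Z)=\tfrac12E\big|\xi-E[\xi|\sqrt s\,\xi+Z]\big|^2 .$$
The proof also draws on two known ideas. Good codes have nearly Gaussian estimation error below their design SNR [11], and the Föllmer drift is a martingale [12].

Let $\gamma=1-\eta$ and $V_r=rX+B_r$, where $B$ is a standard Brownian motion independent of $(X,Y)$. We may regard $M$ as a function of $V_\gamma$.

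*The deficit.* Define $\Xi_r=(1+rS)E[X|V_r]-SV_r$. Since $V_r$ is sufficient for $X$ given the path up to time $r$, the process $\Xi$ is a martingale. The linear estimator $SV_r/(1+rS)$ has mean square error $nS/(1+rS)$. Orthogonality and I-MMSE therefore give
$$D=\frac12\int_0^1\frac{E|\Xi_r|^2}{(1+rS)^2}\,dr\ge\frac{\eta\,E|\Xi_\gamma|^2}{2(1+\gamma S)(1+S)}.\tag{13}$$

*Two drifts.* For $r<\gamma$ write $\Delta_r\xi=E[\xi|V_r,M]-E[\xi|V_r]$, and define
$$\phi_r=\frac{\Delta_rV_\gamma}{\gamma-r},\qquad\psi_r=\frac{E[B_\gamma-B_r\,|\,V_r,X,M]}{\gamma-r}.$$
The vector $V_r$ equals $(r/\gamma)V_\gamma$ plus Gaussian noise independent of $(X,V_\gamma)$. It is thus an observation of $V_\gamma$ at SNR $r/(\gamma(\gamma-r))$, whose derivative in $r$ is $(\gamma-r)^{-2}$.

Fix $0<t<\gamma$. Put $\delta_1=I(M;V_t|X)$ and $\delta_2=\delta-\delta_1$. Apply I-MMSE to $V_\gamma$ with and without conditioning on $M$, and subtract. Then do the same given $X$. We obtain
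$$H(M|V_t)=\frac12\int_t^\gamma E|\phi_r|^2dr,\qquad\delta_2=\frac12\int_t^\gamma E|\psi_r|^2dr.\tag{14}$$
The limits at $r=\gamma$ follow from data processing and lower semicontinuity of mutual information.

The drift $\psi_r$ is unchanged if we also condition on the path of $B$ up to time $r$. For $r<r'<\gamma$, the Brownian bridge formula gives
$$E\Big[\frac{B_\gamma-B_{r'}}{\gamma-r'}\,\Big|\,X,B_{[0,r]},B_\gamma\Big]=\frac{B_\gamma-B_r}{\gamma-r}.$$
Since $M$ is a function of $(X,B_\gamma)$, it follows that $\psi$ is a martingale. In particular $E|\psi_r|^2$ is nondecreasing.

*Relating the drifts.* Let $\bar\psi_r=E[\psi_r|V_r,M]$. Then $\phi_r=\bar\psi_r+\Delta_rX$. The Markov chain $X-V_\gamma-(V_r,M)$ gives
$$\Delta_rX=\Delta_rE[X|V_\gamma]=\frac{\Delta_r\Xi_\gamma+S(\gamma-r)\phi_r}{1+\gamma S}.$$
Solving for $\phi_r$,
$$\phi_r=\frac{1+\gamma S}{1+rS}\,\bar\psi_r+\frac{\Delta_r\Xi_\gamma}{1+rS}.\tag{15}$$

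The square of the first coefficient is nonincreasing in $r$. Its mean over $[t,\gamma]$ is $(1+\gamma S)/(1+tS)\le\gamma/t$. Since $E|\bar\psi_r|^2\le E|\psi_r|^2$, Chebyshev's integral inequality gives
$$\frac12\int_t^\gamma\Big(\frac{1+\gamma S}{1+rS}\Big)^2E|\bar\psi_r|^2dr\le\frac\gamma t\,\delta_2.$$
For the second term, $E|\Delta_r\Xi_\gamma|^2\le E|\Xi_\gamma|^2$ and (13) give
$$\frac12\int_t^\gamma\frac{E|\Delta_r\Xi_\gamma|^2}{(1+rS)^2}dr\le\frac{(\gamma-t)(1+S)}{\eta(1+tS)}\,D\le\frac{\gamma-t}{\eta t}\,D.$$

By (3), $H(M|Y)\le H(M|V_t)+\delta_1/(1-t)$. Minkowski's inequality, applied to (14) and (15), now yields
$$H(M|Y)\le\frac{\delta_1}{1-t}+\left(\sqrt{\frac{\gamma\delta_2}t}+\sqrt{\frac{(\gamma-t)D}{\eta t}}\right)^2 .$$
The choice $t=\gamma/2$ gives (6). The choice $t=\gamma(1-u)$ bounds the right side by $\delta_1/u+4\delta_2+4uD/\eta$, which gives (7). ∎

## Appendix B: The binning ensemble and proof of Lemma 2

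The scheme superposes a decoded layer and a compressed layer, as in [13], [14]. The compressor is a threshold decoder with an erasure option, in the spirit of [15]. We use the standard superposition coding, random hashing and Slepian–Wolf theorems [16]. Below, $Q$ is the standard normal tail and $h_2$ is the binary entropy.

### The ensemble

Fix a power $x$, a dimension $k$ and $0<s\le\min(x,1)$. Suppose $A=\sqrt{ks}\ge2$. Put $\tau=10\ln A$, and let $N$ be a positive integer with $\ln N\le A^2$.

The *bin* is $W=(X_0,c_1,\dots,c_N)$, with independent $X_0\sim\mathcal N(0,(x-s)I_k)$ and $c_j\sim\mathcal N(0,sI_k)$. For an independent uniform index $J$, the input is $X=X_0+c_J$. It is exactly $\mathcal N(0,xI_k)$.

An observer with gain $\gamma\in(0,1]$ receives $Y=\sqrt\gamma X+Z$. Knowing $W$, it forms $\tilde Y=Y-\sqrt\gamma X_0$ and
$$\iota_j=\ln\frac{\varphi(\tilde Y-\sqrt\gamma\,c_j)}{q(\tilde Y)},$$
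where $q$ is the $\mathcal N(0,(1+\gamma s)I_k)$ density. Its output $U$ is the least $j$ with $\iota_j>\ln N+\tau$, or $0$ if there is none. For the analysis, let $U^\circ=J$ if $\iota_J>\ln N+\tau$, and $U^\circ=0$ otherwise. We need three facts.

**(a)** We have
$$\iota_J=\tfrac k2\ln(1+\gamma s)+\sqrt\gamma A\zeta+\xi,\qquad\|\xi\|_2\le3A\sqrt s,$$
where $\zeta=c_J\cdot Z/|c_J|$. The variables $\zeta$ of different observers are independent standard normals, independent of $c_J$.

Indeed, direct expansion gives
$$\xi=\frac{\gamma(|c_J|^2-s|Z|^2)}{2(1+\gamma s)}+\sqrt\gamma\Big(\frac{|c_J|}{1+\gamma s}-A\Big)\zeta .$$
The two terms have $L^2$ norms at most $A\sqrt s$ and $\sqrt{2s}+As$.

**(b)** Both $H(U|U^\circ)$ and $H(U^\circ|U)$ are at most $\epsilon_A=h_2(A^{-10})+A^{-8}$.

For $j\ne J$ we have $Ee^{\iota_j}=1$. Markov's inequality and a union bound give $\Pr(U\ne U^\circ)\le e^{-\tau}$, and Fano's inequality applies.

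**(c)** For every event $\mathcal E$,
$$E\big[-1_{\mathcal E}\ln\Pr(J|Y,W)\big]\ge E\big[1_{\mathcal E}(\ln N-\iota_J-\tau)^+\big]-A^{-10}.$$

To see this, let $\Omega=N^{-1}\sum_je^{\iota_j}=p(\tilde Y|W)/q(\tilde Y)$. Then $-\ln\Pr(J|Y,W)=\ln N-\iota_J+\ln\Omega$. This is nonnegative, so it is at least $(\ln N-\iota_J-\tau)^+-(\ln\Omega+\tau)^-$. Since $E[1/\Omega]=1$, Markov's inequality gives $E(\ln\Omega+\tau)^-\le e^{-\tau}$.

### Proof of Lemma 2

Both relays have gain 1. Treat $k$ uses as one letter. Encode a first message in a sequence of bins at rate $I(W;Y)$. Both relays decode it, and one forwards it.

Encode a second message in a sequence of indices $J$ at rate $I(J;U_1,U_2|W)$. The relays send their outputs by Slepian–Wolf coding, at sum rate $H(U_1,U_2|W)$.

Since $I(W;Y)=I(X;Y)-I(J;Y|W)$, we approach a rate $\rho$ with total fronthaul $C^\circ$, where
$$k\rho=\tfrac k2\ln(1+x)+H(J|Y,W)-H(J|U_1,U_2,W),$$
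$$k(C^\circ-\rho)=2H(U|J,W).$$

Take $A$ large and define $\theta$ by $Q(\theta)=A^{-2}$, so that $\theta\sim2\sqrt{\ln A}$. Let $N=\lceil e^{A^2/2-\theta A}\rceil$. Keep $A$ fixed and let $k\to\infty$, with $s=A^2/k$. By (a), $\iota_J-(A^2/2+A\zeta)\to0$ in $L^2$.

In this limit the events $U_l^\circ=0$ are independent, each with probability
$$p=Q\big(\theta+O(A^{-1}\ln A)\big)\sim A^{-2}.$$
By (b) and (c), up to terms that vanish as $k\to\infty$,
$$H(J|U_1,U_2,W)\le p^2\ln N+2\epsilon_A=O(A^{-2}),$$
$$H(U|J,W)\le h_2(p)+\epsilon_A=O(A^{-2}\ln A),$$
$$H(J|Y,W)\ge A\,E(\zeta-\theta-\tau/A)^+-A^{-10}\sim\frac1{A\theta}.$$
The last quantity dominates the other two. Choosing first $A$ and then $k$ large gives $\rho-K(C^\circ-\rho)>\frac12\ln(1+x)$. Since $F\ge\rho$, the lemma follows. ∎

## Appendix C: Proof of Theorem 2

Write $\gamma=1-\eta$. Let $V$ and $T$ be the observations of relay 2 in bands $a$ and $b$.

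### Lower bounds on the loss

Take a code with input $X=(X_a,X_b)$, band powers $S_a+S_b\le P$ and relay index $M$. Let $D$ be the deficit of $X_a$ at $Y$. Put $\delta=H(M|X)$ and $i_b=I(X;T)\le nGS_b/2$. Then
$$I(X;Y,M)=nR_0+H(M|Y)-\Gamma,\qquad\Gamma:=nR_0-I(X;Y)+\delta.\tag{16}$$
Concavity of the logarithm gives
$$\Gamma\ge D+\frac{nS_b}{2(1+P)}+\delta\ge D+w\,i_b+\delta.\tag{17}$$

Given the value of $T$, the index $M$ is a function of $V$, so Lemma 1 applies to the conditional law of $X_a$. By Jensen's inequality, the mean conditional deficit is at most
$$\tfrac n2\ln(1+S_a)-I(X_a;Y|T)=D+I(T;Y)\le D+i_b.$$
Moreover $H(M|X_a,T)=H(M|X,T)\le\delta$, and
$$I(M;T|Y)\le I(X;T|Y)+H(M|X)\le i_b+\delta.$$
Thus (7) gives
$$H(M|Y)\le i_b+\frac{3\delta}u+\frac{4u}\eta(D+i_b).$$
Choose $u=\sqrt{w\eta}/2$. By (17),
$$H(M|Y)\le\Big(\frac1w+\frac8{\sqrt{w\eta}}\Big)\Gamma\le\frac{9\,\Gamma}{\min\{w,\sqrt{w\eta}\}}.$$
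Now use (16), $H(M|Y)\le nC$ and Fano's inequality. For every $C$,
$$R^*(C)\le R_0+\big(1-\tfrac19\min\{w,\sqrt{w\eta}\}\big)C.$$

For separate coding, apply the same argument to band $a$ alone, with $i_b=0$ and $u=\sqrt\eta/2$. Its rate is at most $\frac12\ln(1+S_a)+(1-\sqrt\eta/9)C_a$.

Band $b$ has rate $\rho_b\le\min(C_b,GS_b/2)$, and $\frac12\ln(1+S_a)\le R_0-w\rho_b$. The sum of the two rates is therefore at most
$$R_0+(1-\sqrt\eta/9)C_a+(1-w)C_b.$$
This proves the lower bound on $\Lambda_{WP}$.

### Upper bounds on the loss

Sending a small rate $\rho$ to relay 2 through band $b$ needs power $2\rho/G+o(\rho)$. Taking this power from a Gaussian code in band $a$ costs rate $\rho/(G(1+P))+o(\rho)$. Forwarding such data, together with the trivial bound $\Lambda_{WP}\le1$, shows that
$$\Lambda^*\le\Lambda_{WP}\le w.\tag{18}$$

Next use the ensemble of Appendix B in band $a$, with $x=P$. Use it for $\alpha$ letters per channel use, where $\alpha\to0$, and use a Gaussian code on the rest of band $a$. Send the bins at rate $I(W;Y)$, so that the destination decodes them.

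Relay 2 lacks $\sigma=I(W;Y)-I(W;V)$ nats per letter. There are two remedies.

1. Lower the rate of the bins by $\sigma$. This uses band $a$ only and costs $\omega=1$ per nat.
2. If $w<1$, send relay 2 a random hash of the first-layer message through band $b$, at rate $\sigma$ per letter. This costs $\omega=w$ per nat.

Relay 2 then decodes the bins and sends $U$ by Slepian–Wolf coding, at rate $\mathsf H=H(U|Y,W)$ per letter. The second layer has rate $I(J;Y,U|W)$. With link rate $\alpha\mathsf H$, the total rate is
$$R_0+\alpha\big(\mathsf H-H(U|J,W)-\omega\sigma\big)+o(\alpha).$$
So the lost fraction is at most
$$\big(H(U|J,W)+\omega\sigma\big)/\mathsf H.\tag{19}$$

Suppose $\eta\le\omega\le1$. Fix an absolute constant $s_0>0$ with $p_0:=Q(2)Q(3)-72s_0>0$. Choose
$$s=\min(P,s_0),\qquad k=\lfloor1/(s\omega\eta)\rfloor,\qquad N=\lceil(1+\gamma s)^{k/2}\rceil.$$
Then $1/(\omega\eta)-1<A^2\le1/(\omega\eta)$, and so $A\le1/\eta$. We may assume that $A$ exceeds a large absolute constant. Otherwise $\sqrt{\omega\eta}$ is bounded below and the trivial bound 1 on the loss suffices.

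For the numerator of (19), fact (b) gives $H(U|J,W)\le\ln2+\epsilon_A\le1$. Also $I(X;Y|W)\ge I(X;V|W)$, so
$$\sigma\le\frac k2\ln\frac{1+P}{1+\gamma P}\le k\eta\min(P,1)\le\frac{\eta A^2}{s_0}.$$
The numerator is thus at most $1+1/s_0$.

For the denominator, give the destination the label 1 and relay 2 the label 2. Let
$$\mathcal E=\{\zeta_1<-3,\ \zeta_2>2,\ |\xi_1|\le A/2,\ |\xi_2|\le A/2\}.$$
By (a) and Chebyshev's inequality, $\Pr(\mathcal E)\ge p_0$. The constant terms in (a) for the two observers differ by at most $\eta A^2/2\le A/2$. Hence on $\mathcal E$, relay 2 has $U^\circ=J$, while the destination has $\ln N-\iota_J-\tau\ge A$.

For $j\ge1$ the event $\{U^\circ=j\}$ is contained in $\{J=j\}$. Facts (b) and (c) therefore give
$$\mathsf H\ge H(U^\circ|Y,W)-\epsilon_A\ge E\big[-1_{\mathcal E}\ln\Pr(J|Y,W)\big]-\epsilon_A\ge p_0A/2.$$
So (19) is at most $c\sqrt{\omega\eta}$ for an absolute constant $c$.

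The first remedy gives $\Lambda^*\le\Lambda_{WP}\le c\sqrt\eta$. The second gives $\Lambda^*\le c\sqrt{w\eta}$ when $\eta\le w<1$. Together with (18), these cover all cases. ∎

## References

[1] A. Katz, M. Peleg and S. Shamai (Shitz), "The filtered Gaussian primitive diamond channel," arXiv:2101.09564, 2021; *IEEE Trans. Commun.*, vol. 70, no. 5, 2022.

[2] X. Wu, A. Özgür, M. Peleg and S. Shamai (Shitz), "New upper bounds on the capacity of primitive diamond relay channels," *IEEE Information Theory Workshop*, 2019.

[3] D. Gündüz, Y. Liu and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[4] V. R. Cadambe and S. A. Jafar, "Multiple access outerbounds and the inseparability of parallel interference channels," arXiv:0802.2125, 2008.

[5] Y. Liang, V. V. Veeravalli and H. V. Poor, "Resource allocation for wireless fading relay channels: Max-min solution," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

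[6] A. El Gamal, "Capacity of the product and sum of two unmatched broadcast channels," *Probl. Peredachi Inf.*, vol. 16, no. 1, 1980.

[7] Y. Geng, A. Gohari, C. Nair and Y. Yu, "The capacity region of classes of product broadcast channels," arXiv:1105.5438, 2011.

[8] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303, 2018.

[9] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[10] D. Guo, S. Shamai (Shitz) and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] R. Bustin and S. Shamai (Shitz), "MMSE of 'bad' codes," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[12] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

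[13] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[14] A. Sanderovich, S. Shamai (Shitz), Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[16] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.
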